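\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\GG}{\mathbb G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sk}{Sk}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\allowdisplaybreaks

\title[Piecewise linear maps and random sketches]{Approximately Equivariant
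Piecewise Linear Maps and Random Sketches for Rotation Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A piecewise linear map that is exactly equivariant under a connected compact
group is linear apart from its behaviour on fixed vectors. We study what
replaces this rigidity when equivariance is approximate, for $SO(n)$ acting on
tensors of fixed order. Suppose that a piecewise linear map is a linear image
of convex functions described by linear programs with $r$ inequalities in
total, and that the Lipschitz constants of the two factors have product at most
$\Lambda$. We prove that, for $k\le n/2$, its Haar average is within
$O(\Lambda k^{-1/8}\log^{3/2}(rn))$, on the unit ball, of a map that sees its
input only through a random projection $\R^n\to\R^k$. It follows that, for
bounded multiplicities, an invariant convex $1$-Lipschitz function can be
approximated to every fixed accuracy by linear programs of quasi-polynomial
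size if and only if it can be so approximated by random sketches of
polylogarithmic dimension. We also obtain an approximate Schur lemma, valid on
unit tensors whose flattenings have small operator norm.
\end{abstract}

\maketitle

\section*{Introduction}

A feed-forward network with activation $\operatorname{ReLU}(t)=\max\{0,t\}$
computes a piecewise linear map. When the input and the output carry
representations of a group, one would like this map to be equivariant, either
by design or as a result of training. For a continuous group, training can be
expected to give equivariance only up to a small error. Since every continuous
map is a locally uniform limit of piecewise linear ones, the meaningful question
involves the size of the network: which equivariant maps are close to piecewise
linear maps that have a short description?

Exact equivariance is well understood. Gibson--Tubbenhauer--Williamson
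\cite{GTW} showed that finite groups have many equivariant piecewise linear
maps. Pacini--Dong--Lepri--Santin \cite{PDLS} classified the representations
that are compatible with pointwise activations, and
Shahverdi--Marchetti--B\"okman--Kohn \cite{SMBK} derived layerwise equivariance
from identifiability. Our starting point is the theorem of Aiello \cite{Aiello}
that, for a connected compact group, an equivariant piecewise linear map can be
non-linear only between the subspaces of fixed vectors.

This rigidity does not survive a small error. Ben-Tal and Nemirovski \cite{BTN}
approximated the Euclidean norm of $\R^m$ within a factor $1+\varepsilon$ by a
linear program with $O(m\log(2/\varepsilon))$ inequalities. On the other hand,
some invariant convex sets have no small approximate description. Using the
factorization theorem of Yannakakis \cite{Yan},
Braun--Fiorini--Pokutta--Steurer \cite{BFPS} obtained lower bounds for a
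particular spectrahedron, and Fawzi \cite{Fawzi} showed that $e^{c\sqrt n}$
inequalities are needed for the $n\times n$ density matrices. Such bounds apply
to input convex networks of any depth \cite{AXK,HL}. These results treat
particular convex sets, and do not say what the functions with a small
description look like.

In this article we give such a structure theorem for $G=SO(n)$ and
representations made of tensors of fixed order $d$. A \emph{sketch map} of
dimension $k$ projects its input along a random map $\R^n\to\R^k$, applies a
fixed map to the resulting small tensors, lifts the output back and averages. It
is exactly equivariant. We measure a piecewise linear map $\Phi$ by writing it
as a linear image of convex functions. Its \emph{size} $r$ counts the
inequalities in linear programs for these functions, and its \emph{weight}
$\Lambda$ is the product of the Lipschitz constants of the two factors. For a
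convex function the weight can be taken to be its Lipschitz constant. For a ReLU
network the size is at most quadratic in the number of neurons, whatever the
depth. Theorem~\ref{thm:main} states that, for $k\le n/2$, the Haar average of
$\Phi$ differs on the unit ball from an explicit sketch map of dimension $k$ by
at most
\[
C_d\,\Lambda\left(\frac{\log^{12}(rn)}{k}\right)^{1/8}.
\]
If $\Phi$ is approximately equivariant, then $\Phi$ itself is close to this
sketch map. Conversely, the sketch map of a piecewise linear map is approximated
by piecewise linear maps of comparable weight and polynomially larger size.

For invariant convex $1$-Lipschitz functions, no hypothesis on the weight of the
approximant is needed, and the result is a classification
(Corollary~\ref{cor:convex}). When the multiplicities are bounded, the logarithm
of the size of the smallest approximating linear program and the smallest
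dimension of an approximating sketch are polynomially related, up to powers of
$\log n$ and constant factors in the accuracy. We also recover an approximate
form of the Schur lemma of \cite{Aiello} (Corollary~\ref{cor:schur}). If the
domain is irreducible of order $d\ge2$ and the codomain has order at most $d$,
then an approximately equivariant map of moderate size and weight is close to an
affine equivariant map on the unit tensors whose flattenings have small operator
norm.

These statements are analogous to the reduction of linear programs for
constraint satisfaction to the Sherali--Adams hierarchy \cite{CLRS,KMR}, and to
the reduction of streaming algorithms to linear sketches \cite{LNW}. They are
high-dimensional statements and give no information about $SO(3)$. The weight
cannot be omitted from the main theorem (Remark~\ref{rem:weight}). We have not
optimized the exponents, and the exponent obtained in \cite{Fawzi} for density
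matrices is better than ours.

The mechanism is the following. Suppose that a Markov operator carried a random
rotation to a rescaled random matrix of rank $k$. Jensen's inequality would then
compare the two corresponding averages of every convex function. No such
operator exists. We construct instead a skew-symmetric differential operator on
$G\times G$ that is almost a derivation. Its flow performs the required
transport and, after a slight smoothing, preserves positivity up to an
exponentially small error. This is enough for Jensen's inequality to hold for
convex functions of small size. The idea of applying an operator to one side of
a non-negative factorization and restricting to the diagonal, together with the
use of hypercontractivity, comes from \cite{Fawzi}, which builds on \cite{KR}.
The flow is the new ingredient.

\section{Preliminaries and notation}

We collect here what is needed about representations, piecewise linear maps and
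networks. We write $|\cdot|$ for Euclidean norms, including the Hilbert--Schmidt
norm of a matrix or tensor, $\|\cdot\|$ for operator norms, and $\|\cdot\|_2$
for $L^2$ norms. Haar measures have mass one.

\subsection{Group representations}

Fix $d\ge1$, let $n>2d$ and let $G=SO(n)$. Unless stated otherwise, $C$ denotes
a constant that depends only on $d$ and may change from line to line. For a
number of channels $c\ge1$, put
\[
\cT_n:=\bigoplus_{p=0}^d\bigl((\R^n)^{\otimes p}\bigr)^{\oplus c}.
\]
A linear map $A\colon\R^n\to\R^k$ induces $A_*\colon\cT_n\to\cT_k$, which acts
as $A^{\otimes p}$ on tensors of order $p$. In particular, $G$ acts on $\cT_n$.
A tensor is traceless if every contraction of two of its indices vanishes.

A \emph{tensor representation of degree at most $d$} is an invariant subspace
$L\subseteq\cT_n$ whose elements have traceless components. We write $P_L$ for
the orthogonal projection onto $L$. Every subrepresentation of a direct sum of
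tensor powers of order at most $d$ is equivalent to one of these. Moreover, the
irreducible constituents of the traceless tensors of order $p<n/2$ are labelled
by the partitions of $p$, and their dimensions are polynomials in $n$ of degree
$p$. None of them is trivial if $p\ge1$. For these facts see
\cite[Chapters V and VII]{Weyl}. Thus the average of $x\in L$ over $G$ is its
component $x_0$ of order zero.

\begin{lemma}\label{lem:schur}
Let $x$ be a traceless tensor of order $p\le d$, and let $v$ be a linear map
from $(\R^n)^{\otimes p}$ to a Euclidean space. Then
$\int_G|v(gx)|^2\,dg\le Cn^{-p}|v|^2|x|^2$.
\end{lemma}

\begin{proof}
If $x,y$ lie in an irreducible constituent $N$, then
$\int_G\ip{gx}{y}^2dg=|x|^2|y|^2/\dim N$, because a symmetric operator on $N$
that commutes with $G$ is scalar. Here $\dim N\ge n^p/C$. Decomposing
orthogonally into constituents and using the triangle and Cauchy--Schwarz
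inequalities, we get $\int_G\ip{gx}{y}^2dg\le Cn^{-p}|x|^2|y|^2$ for traceless
$x$ and arbitrary $y$. Now sum over the rows $y$ of $v$.
\end{proof}

Let $L,K\subseteq\cT_n$ be tensor representations. The Haar average of a
continuous map $\Phi\colon L\to K$ is
\[
\overline\Phi(x):=\int_G g^{-1}\Phi(gx)\,dg .
\]
We call $\Phi$ \emph{$\varepsilon$-equivariant} if
$|\Phi(gx)-g\Phi(x)|\le\varepsilon$ for all $g\in G$ and $|x|\le1$. In that case
$|\Phi-\overline\Phi|\le\varepsilon$ on the unit ball.

For $1\le k\le n$, let $S$ be $\sqrt{n/k}$ times the matrix formed by the first
$k$ rows of a Haar random element of $G$. By Lemma~\ref{lem:schur},
\begin{equation}\label{eq:second}
\EE|S_*x|^2\le C|x|^2\qquad(x\in L).
\end{equation}
The \emph{sketch map} of a continuous map $\varphi\colon\cT_k\to\cT_k$ is
\[
\Sk\varphi\colon L\to K,\qquad
\Sk\varphi(x):=\EE\bigl[P_KS_*^{T}\varphi(S_*x)\bigr].
\]
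It is equivariant, since $Sg$ and $S$ have the same law. When $K=\R$ is trivial
we take $\varphi$ real-valued, and then $\Sk\varphi(x)=\EE\varphi(S_*x)$.

\subsection{Piecewise linear maps}

A map is piecewise linear if its domain is a finite union of closed convex
polyhedra on each of which it is affine. The \emph{size} of a convex piecewise
linear function $F\colon L\to\R$ is the extension complexity of its epigraph.
This is the least $r$ such that the epigraph is an affine image of a polyhedron
defined by $r$ linear inequalities and any number of linear equations. A maximum
of $r$ affine functions has size at most $r$, but the size may be exponentially
smaller than the number of pieces. Size is subadditive. It does not increase
when $F$ is precomposed with a linear map or when an affine function is added to
$F$.

The next lemma is a form of Yannakakis' theorem \cite{Yan}.

\begin{lemma}\label{lem:factor}
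If $\size F\le r$, there are Borel functions $s_1,\dots,s_r\colon L\to[0,\infty)$
with the following property. For every affine function $\alpha\le F$ that agrees
with $F$ at some point, $F-\alpha$ is a non-negative linear combination of
$s_1,\dots,s_r$.
\end{lemma}

\begin{proof}
Write the epigraph as $\pi(Q)$, where $Q$ is cut out of an affine space by
$\sigma_1,\dots,\sigma_r\ge0$. Let $y(x)$ be the point of least norm in
$Q\cap\pi^{-1}(x,F(x))$. It is a semialgebraic function of $x$. Put
$s_i(x)=\sigma_i(y(x))$. The composite of $\pi$ with $(x,t)\mapsto t-\alpha(x)$
has minimum $0$ on $Q$. By linear programming duality it is a non-negative
combination of the $\sigma_i$. Evaluate this identity at $y(x)$.
\end{proof}

We say that a piecewise linear map $\Phi\colon L\to K$ has \emph{size at most
$r$ and weight at most $\Lambda$}, or is \emph{of type $(r,\Lambda)$}, if
\[
\Phi=B\circ H+b,\qquad \sum_i\size H_i\le r,\qquad \|B\|\Lip(H)\le\Lambda ,
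\]
where the coordinates $H_i$ of $H\colon L\to\R^N$ are convex and piecewise
linear, $B\colon\R^N\to K$ is linear and $b\in K$. Every piecewise linear map
has some type, because its coordinates are differences of convex piecewise
linear functions. A convex $F$ is of type $(\size F,\Lip F)$.

\subsection{Neural networks}

We impose no equivariance on the individual layers. An input convex ReLU network
\cite{AXK} is one in which only the weights leaving the input may be negative.
If it has $N$ hidden neurons, it computes a convex function of size at most
$2N+1$. Indeed, each equation $z=\max\{0,t\}$ can be relaxed to $z\ge0$ and
$z\ge t$; compare \cite[Proposition~3.3]{HL}.

Now consider an arbitrary ReLU network with $N$ hidden neurons, weight matrices
$W_1,\dots,W_m$ and any biases. It is of type
\[
\Bigl(6N^2,\ 2\,\|W_m\|\,\bigl\|\abs(W_{m-1})\cdots\abs(W_2)\bigr\|\,\|W_1\|\Bigr),
\]
where $\abs$ is the entrywise absolute value. To see this, write the output of
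each hidden layer as a difference $u-v$, as in \cite{ZNL}. Start with $v=0$ in
the first layer. For a later layer with matrix $W=W^+-W^-$ and bias $b$, put
\[
v'=W^-u+W^+v,\qquad u'=\max\{W^+u+W^-v+b,\ v'\}.
\]
All coordinates are convex and have size at most $2N+1$. In layer $j$, the
increments of $u$ and of $v$ between two inputs $x,x'$ are bounded
coordinatewise by $\abs(W_j)\cdots\abs(W_2)\abs(W_1(x-x'))$. It remains to take
$H=(u,v)$ in the last hidden layer and $B=(W_m,-W_m)$.

\section{Main results}

For exact equivariance one has the following description.

\begin{theorem}[{\cite[Theorem~2.5 and Corollary~2.8]{Aiello}}]
Let $L$ and $K$ be orthogonal representations of a connected compact group $G$.
Every equivariant piecewise linear map $L\to K$ is the direct sum of a piecewise
linear map $L^G\to K^G$ and a linear intertwiner between the orthogonal
complements. In particular, it is affine when $L$ is irreducible and
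non-trivial.
\end{theorem}

The proof uses the action of the group on the finitely many hyperplanes along
which the map bends. There is no such action under approximate equivariance, and
the conclusion fails.

\begin{example}\label{ex:norm}
By \cite{BTN}, for $0<\varepsilon\le1$ there is a sublinear piecewise linear
function $\nu$ on $L$ such that
\[
|x|\le\nu(x)\le(1+\varepsilon)|x|,\qquad
\size\nu=O\bigl(\dim L\,\log(2/\varepsilon)\bigr).
\]
It is $\varepsilon$-equivariant and far from affine. There are also examples
that are not radial. On traceless symmetric matrices consider
$f(x)=n\,\EE|u^Txu|$, where $u$ is uniform on the unit sphere. This is a sketch
map with $k=1$. As $n\to\infty$, its value at a unit vector tends to
$4/\sqrt{2\pi e}$ when one eigenvalue tends to $1$, and to $2/\sqrt\pi$ when the
spectral radius tends to $0$. Sampling polynomially many vectors $u$ gives a
network with one hidden layer that approximates $f$; see
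Theorem~\ref{thm:main}(2).
\end{example}

We will show that the second construction is the general one. For this we need
an operator that moves a random rotation to a random matrix of rank $k$.

\smallskip
\noindent\textbf{Notations.}
Let $\GG=G\times G$. An element $\gamma=(U,W)$ acts on $\R^{n\times n}$ by
$\gamma A=UAW^T$. For $1\le i,j\le n$ put
$J_{ij}=(e_ie_j^T-e_je_i^T)/\sqrt n$, and define left-invariant vector fields on
$\GG$ by
\[
Y_{ij}f(U,W)=\tfrac{d}{ds}\big|_0 f(Ue^{sJ_{ij}},W),\qquad
Y'_{ij}f(U,W)=\tfrac{d}{ds}\big|_0 f(U,We^{sJ_{ij}}).
\]
Let $X_{ij}$ and $X'_{ij}$ be the right-invariant fields obtained by placing
$e^{sJ_{ij}}$ on the left, and denote their joint family by $(X_\alpha)$. All
these fields are skew-symmetric on $L^2(\GG)$, and each $X_\alpha$ commutes with
all $Y_{ij}$ and $Y'_{ij}$. We write $\nabla^jf$ for the tensor
$(X_{\alpha_1}\cdots X_{\alpha_j}f)$. Operators act coordinatewise on
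vector-valued functions.

We have $Y_{ij}=\sum_{a,b}U_{ai}U_{bj}X_{ab}$, and likewise for $Y'_{ij}$ with
$W$ in place of $U$. These changes of frame are orthogonal, so that pointwise
\begin{equation}\label{eq:frames}
\sum_{i,j}\bigl(|Y_{ij}f|^2+|Y'_{ij}f|^2\bigr)=|\nabla f|^2,\qquad
\sum_{i,j,i',j'}|Y_{ij}Y'_{i'j'}f|^2\le|\nabla^2f|^2 .
\end{equation}
The Laplacian $\Delta=\sum X_\alpha^2=\sum\bigl(Y_{ij}^2+(Y'_{ij})^2\bigr)$
commutes with all these fields. Hence
\begin{equation}\label{eq:spectral}
\|\nabla^jf\|_2^2=\ip{(-\Delta)^jf}{f}.
\end{equation}
We write $Q_\eta=e^{\eta\Delta/2}$ for the heat semigroup.

Fix $1\le k\le n/2$ and set
\[
D=\frac{\diag(I_k,0)}{\sqrt k},\qquad
E=\frac{\diag(0,I_{n-k})}{\sqrt{n-k}},\qquad \kappa=\frac1{\sqrt k}.
\]
The matrices $D$ and $E$ are orthonormal and have operator norm at most
$\kappa$. The operator $RA=\ip DA E-\ip EA D$ generates the rotations of the
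plane that they span. Define
\[
a^D_{jl}=\sum_iD_{ii}\,Y_{ji}Y'_{li},\qquad
a^E_{jl}=\sum_iE_{ii}\,Y_{ji}Y'_{li},\qquad
\Omega=\sum_{j,l}\bigl(a^E_{jl}a^D_{jl}-a^D_{jl}a^E_{jl}\bigr).
\]
The operators $a^D_{jl}$ and $a^E_{jl}$ are symmetric, so $\Omega$ is
skew-symmetric. Writing $a^Df=(a^D_{jl}f)_{j,l}$, we get from \eqref{eq:frames}
and the Cauchy--Schwarz inequality that
\begin{equation}\label{eq:abound}
|a^Df|\le|\nabla^2f|,\qquad |a^Ef|\le|\nabla^2f|.
\end{equation}

Finally, let $\ell\ge1$ be an integer and let $0<\eta\le1$. Let $\cP$ be the sum
of the eigenspaces of $-\Delta$ with eigenvalue at most $18\ell/\eta$. It is a
finite-dimensional space of real-analytic functions, invariant under left and
right translations. With $\Pi$ the orthogonal projection onto $\cP$, put
\[
T_t:=e^{t\Omega}\,\Pi\,Q_\eta .
\]
This is a contraction of $L^2(\GG)$, and it satisfies $T_t1=1$ and
$T_t^*=T_{-t}$.

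\smallskip
We first record a smoothing estimate that does not depend on $n$. It combines
the chaos expansion of a diffusion \cite{VK} with hypercontractivity.

\begin{lemma}\label{lem:heat}
Let $f$ be a Borel function on $\GG$ with $e^{-\ell}\le f\le2$, and let
$u=Q_\eta f$. Then $|\nabla^ju|^2\le e^2j!\,(\ell/\eta)^ju^2$ for every $j\ge1$.
\end{lemma}

\begin{proof}
Replacing $f$ by $Q_sf$ and letting $s\to0$, we may assume that $f$ is smooth.
Fix $\gamma\in\GG$. Let $\gamma_s$ solve the Stratonovich equation
$d\gamma_s=\sum_\alpha X_\alpha(\gamma_s)\circ d\beta^\alpha_s$ with
$\gamma_0=\gamma$, where the $\beta^\alpha$ are independent Brownian motions.
It\^o's formula gives
\[
f(\gamma_\eta)=u(\gamma)+\sum_\alpha\int_0^\eta
(X_\alpha Q_{\eta-s}f)(\gamma_s)\,d\beta^\alpha_s .
\]
Apply the same formula repeatedly to the integrand. Since $X_\alpha$ commutes
with $Q_s$, the component $f_j$ of $f(\gamma_\eta)$ in the $j$-th Wiener chaos
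is the iterated integral of the constant tensor $\nabla^ju(\gamma)$ over
$0<s_1<\dots<s_j<\eta$. Thus $\EE f_j^2=\eta^j|\nabla^ju(\gamma)|^2/j!$.

Nelson's inequality \cite{Nelson} states that, for $0<\rho\le1$,
\[
\sum_j\rho^j\,\EE f_j^2\le\bigl(\EE f(\gamma_\eta)^{1+\rho}\bigr)^{2/(1+\rho)}.
\]
We have
$\EE f(\gamma_\eta)^{1+\rho}\le2^\rho u(\gamma)\le(2e^\ell)^\rho u(\gamma)^{1+\rho}$.
For $\rho=1/\ell$ the right-hand side of Nelson's inequality is therefore at
most $e^2u(\gamma)^2$.
\end{proof}

The central step is that $T_t$ almost preserves positivity.

\begin{lemma}\label{lem:positive}
There is an absolute constant $c_0\in(0,1]$ such that, if
\begin{equation}\label{eq:regime}
\kappa\le c_0\,\eta^2\ell^{-6},
\end{equation}
then $\|(T_tf)_-\|_2\le14e^{-\ell}$ for all $|t|\le\pi$ and all Borel functions
$f\colon\GG\to[0,1]$. Here $(\cdot)_-$ denotes the negative part.
\end{lemma}

\begin{proof}
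Put $u=Q_\eta(f+e^{-\ell})$ and $w_t=e^{t\Omega}\Pi u=T_tf+e^{-\ell}$. We follow
$w_t$ together with all its derivatives. Let $\tau^2=\eta/(900\ell^2)$ and
\[
h_t(\gamma)=\bigl(\tau^j\nabla^jw_t(\gamma)\bigr)_{j\ge0},
\]
viewed in the Hilbert direct sum of the corresponding tensor spaces.

The eigenvalues $\mu$ of $-\Delta$ on $\cP$ satisfy $\tau^2\mu\le1/50$. By
\eqref{eq:spectral}, and because point evaluations are bounded on $\cP$, the
sequence $h_t(\gamma)$ is square summable. It is the image of the translate
$w_t(\,\cdot\,\gamma)\in\cP$ under a fixed linear map. Hence $h_t(\gamma)$ stays
in a finite-dimensional subspace and is smooth in $(t,\gamma)$. It never
vanishes, since $w_t$ is analytic with positive integral and $\GG$ is connected.
Since $\Omega$ commutes with the $X_\alpha$, and since differentiation shifts
the sequence, we have
\begin{equation}\label{eq:jet}
\partial_th_t=\Omega h_t,\qquad |\nabla h_t|\le\tau^{-1}|h_t|,\qquad
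|\nabla^2h_t|\le\tau^{-2}|h_t| .
\end{equation}

Let $\lambda=6\ell$. For a non-zero sequence $h$ with initial term
$h^{(0)}\in\R$, put
\[
\Psi(h)=|h|^2\exp\bigl(-\lambda h^{(0)}/|h|\bigr),
\]
and let $I(t)=\int_{\GG}\Psi(h_t)$. Then $\|(w_t)_-\|_2^2\le I(t)$. We bound
$I(0)$ first, and then the growth of $I$.

\emph{The initial value.} Let $h^\circ$ have the terms $\tau^j\nabla^ju$ for
$j\le9\ell$, followed by zeros. For these $j$ we have
$\tau^{2j}j!(\ell/\eta)^j\le100^{-j}$, so Lemma~\ref{lem:heat} gives
$|h^\circ|\le5u/4$.

We compute $\|h_0-h^\circ\|_2^2$ with \eqref{eq:spectral}. The squared norm of
the component of $f+e^{-\ell}$ with eigenvalue $\mu$ is multiplied by
\[
e^{-\eta\mu}\sum_{j>9\ell}(\tau^2\mu)^j\quad\text{if }\mu\le\frac{18\ell}\eta,
\qquad
e^{-\eta\mu}\sum_{j\le9\ell}(\tau^2\mu)^j\quad\text{if }\mu>\frac{18\ell}\eta .
\]
The first factor is at most $\sum_{j>9\ell}50^{-j}\le e^{-9\ell}$. In the second
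one $(\tau^2\mu)^j\le(\eta\mu/2)^j/j!$, so it is at most
$e^{-\eta\mu/2}\le e^{-9\ell}$. Thus $\zeta=|h_0-h^\circ|$ satisfies
$\|\zeta\|_2^2\le4e^{-9\ell}$.

Where $\zeta\le u/4$, we have $h_0^{(0)}\ge3u/4$ and $|h_0|\le3u/2\le3$, so
$\Psi(h_0)\le9e^{-\lambda/2}$. Elsewhere $|h_0|\le6\zeta$, so
$\Psi(h_0)\le36e^{\lambda}\zeta^2$. Therefore $I(0)\le153e^{-3\ell}$.

\emph{The growth.} Write $h=h_t$, and denote the derivatives of $\Psi$ by
primes. By \eqref{eq:jet} and the symmetry of $a^D_{jl}$ and $a^E_{jl}$,
\[
I'(t)=\int_{\GG}\Bigl(\ip{a^E(\Psi'(h))}{a^Dh}-\ip{a^D(\Psi'(h))}{a^Eh}\Bigr).
\]
The chain rule gives
\[
a^D_{jl}(\Psi'(h))=\Psi''(h)\,a^D_{jl}h+\delta^D_{jl},\qquad
\delta^D_{jl}=\sum_iD_{ii}\,\Psi'''(h)[Y_{ji}h,Y'_{li}h],
\]
and similarly for $E$. The two terms containing $\Psi''$ cancel in $I'(t)$,
because $\Psi''(h)$ is symmetric. For the remainder we have
\[
|\delta^D_{jl}|\le\kappa\,\|\Psi'''(h)\|
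\Bigl(\sum_i|Y_{ji}h|^2\Bigr)^{1/2}\Bigl(\sum_i|Y'_{li}h|^2\Bigr)^{1/2}.
\]
Summing the squares over $j$ and $l$ and using \eqref{eq:frames}, we obtain
$|\delta^D|\le\kappa\|\Psi'''(h)\||\nabla h|^2$. The same holds for $\delta^E$.

For $i=1,2,3$, the $i$-th derivative of $\log\Psi$ has norm at most an absolute
constant times $\lambda|h|^{-i}$. Hence
$\|\Psi'''(h)\|\le C_0\lambda^3\Psi(h)|h|^{-3}$ with $C_0$ absolute. Together
with \eqref{eq:abound} and \eqref{eq:jet}, this yields
\[
|I'(t)|\le2\kappa\int_{\GG}\|\Psi'''(h)\|\,|\nabla h|^2|\nabla^2h|
\le2C_0\,\kappa\lambda^3\tau^{-4}I(t).
\]
Now $\lambda^3\tau^{-4}$ is an absolute constant times $\ell^7\eta^{-2}$. If
$c_0$ is small enough, \eqref{eq:regime} therefore gives $|I'|\le(\ell/\pi)I$.
So $I(t)\le153e^{-2\ell}$ for $|t|\le\pi$, and
$\|(T_tf)_-\|_2\le e^{-\ell}+I(t)^{1/2}\le14e^{-\ell}$.
\end{proof}

Since the error is exponentially small, it can be summed over all the terms of a
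non-negative factorization. This gives a form of Jensen's inequality.

\begin{lemma}\label{lem:jensen}
Assume \eqref{eq:regime}, and let $T=T_t$ with $|t|\le\pi$. Let
$F\colon L\to\R$ be convex and piecewise linear. Let $q\colon\GG\to L$ be
continuous, with $|q|\le\rho$ and $|Tq|\le\rho$ everywhere. Then
\[
\bigl\|\bigl(F\circ Tq-T(F\circ q)\bigr)_+\bigr\|_2
\le56\,\rho\,\Lip(F)\,\size(F)\,e^{-\ell}.
\]
\end{lemma}

\begin{proof}
The function $F$ is the maximum of its finitely many affine pieces, and their
slopes are at most $\Lip(F)$. For $\gamma'\in\GG$, let $\alpha_{\gamma'}$ be the
first piece, in a fixed order, that agrees with $F$ at $Tq(\gamma')$. By
Lemma~\ref{lem:factor},
\[
F(q(\gamma))-\alpha_{\gamma'}(q(\gamma))=\sum_if_i(\gamma)g_i(\gamma'),
\]
with at most $\size(F)$ terms and with non-negative Borel functions $f_i,g_i$.
The left-hand side is at most
$2\Lip(F)|q(\gamma)-Tq(\gamma')|\le4\rho\Lip(F)$. Discard the terms that vanish
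identically, and rescale the others so that $\sup f_i=1$. Then
$g_i\le4\rho\Lip(F)$.

Apply $T$ in the variable $\gamma$. The result is continuous in $\gamma$, so we
may put $\gamma=\gamma'$. Since $T$ is linear and $T1=1$, we obtain
\[
T(F\circ q)-F\circ Tq=\sum_ig_i\,Tf_i\ \ge\ -4\rho\Lip(F)\sum_i(Tf_i)_- .
\]
Lemma~\ref{lem:positive} finishes the proof.
\end{proof}

Next we compute the effect of $T_t$ on polynomial maps. Let $L$ be a tensor
representation of degree at most $d$. For $x\in L$ and $A\in\R^{n\times n}$,
define
\[
x_A\colon\GG\to L,\qquad x_A(\gamma)=P_L\bigl(\sqrt n\,\gamma A\bigr)_*x .
\]

\begin{lemma}\label{lem:transport}
Let $|x|\le1$, $|A|\le1$ and $|t|\le\pi$, and put $A_t=e^{tR}A$. Then
\[
\|x_A\|_2\le C,\qquad \|T_tx_A-x_{A_t}\|_2\le C(\eta+\kappa).
\]
Moreover, $|x_A|\le n^{d/2}$ and $|T_tx_A|\le n^{d/2}$ everywhere.
\end{lemma}

\begin{proof}
Let $\cV=(\R^{n\times n})^{\otimes p}$ with $1\le p\le d$. The fields $Y_{ij}$
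and $Y'_{ij}$ send a function $\gamma\mapsto\gamma v$, with $v\in\cV$, to a
function of the same form. So do all the operators built from them, and we use
the same letters for the induced operators on $\cV$. For $p=1$ we have
$Y_{ij}A=J_{ij}A$ and $Y'_{ij}A=AJ_{ij}^T$, and for larger $p$ the Leibniz rule
applies. Since $\sum J_{ij}^TJ_{ij}=2(1-1/n)I$,
\begin{equation}\label{eq:Ybound}
\sum_{i,j}|Y_{ij}v|^2\le2p^2|v|^2,\qquad \sum_{i,j}|Y'_{ij}v|^2\le2p^2|v|^2 .
\end{equation}
Hence $\Delta$ and $a^D,a^E\colon\cV\to\cV^{n\times n}$ have norm at most $C$,
and $\Omega=(a^E)^*a^D-(a^D)^*a^E$. We write $O(\kappa)$ for a vector of norm at
most $C\kappa$. Note that $\kappa\ge n^{-1/2}$.

For $p=1$, a direct computation gives
\[
n\,a^D_{jl}A=\ip DA\,e_je_l^T-e_j(DAe_l)^T-(DA^Te_j)e_l^T+A_{jl}D .
\]
As families indexed by $(j,l)$, the last three terms have norm at most $\sqrt n$
each. Thus $a^DA=\ip DA\,\omega+O(\kappa)$, where $\omega=(e_je_l^T/n)_{j,l}$.

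For general $p$, expand $a^D(A^{\otimes p})$ by the Leibniz rule. A term in
which $Y_{ji}$ and $Y'_{li}$ act on different factors contains the family
$\bigl(\sum_iD_{ii}\,Y_{ji}A\otimes Y'_{li}A\bigr)_{j,l}$. This has norm at most
$2\kappa$, by the Cauchy--Schwarz inequality and \eqref{eq:Ybound}. Therefore
\[
a^D(A^{\otimes p})=\ip DA\sum_{m=1}^p
A^{\otimes(m-1)}\otimes\omega\otimes A^{\otimes(p-m)}+O(\kappa).
\]

We now apply $(a^E)^*$. By symmetry it is enough to treat the term
$\omega\otimes v$ with $v=A^{\otimes(p-1)}$. Using
$\sum_jJ_{ji}e_j=-(n-1)e_i/\sqrt n$, we find
\begin{align*}
(a^E)^*(\omega\otimes v)={}&\frac{(n-1)^2}{n^2}\,E\otimes v
+\frac1n\sum_{j,l}e_je_l^T\otimes a^E_{jl}v\\
&-\frac{n-1}{n^{3/2}}\sum_{i,j}E_{ii}
\bigl(e_ie_j^T\otimes Y'_{ji}v+e_je_i^T\otimes Y_{ji}v\bigr).
\end{align*}
By \eqref{eq:Ybound} this equals $E\otimes v+O(\kappa)$. The same computations
hold with $D$ and $E$ exchanged, and so
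\[
\Omega(A^{\otimes p})=\sum_{m=1}^p
A^{\otimes(m-1)}\otimes RA\otimes A^{\otimes(p-m)}+O(\kappa).
\]
Applied to $A_s$, this says that
$\Omega(A_s^{\otimes p})=\frac d{ds}A_s^{\otimes p}+O(\kappa)$. Since
$e^{s\Omega}$ is orthogonal, integrating the derivative of
$s\mapsto e^{(t-s)\Omega}A_s^{\otimes p}$ gives
$e^{t\Omega}A^{\otimes p}=A_t^{\otimes p}+O(\kappa)$. Looking at eigenvalues, we
also have $\|\Pi Q_\eta-1\|\le\eta\|\Delta\|\le C\eta$ on $\cV$. Hence
\[
|T_tA^{\otimes p}-A_t^{\otimes p}|\le C(\eta+\kappa),\qquad
|T_tA^{\otimes p}|\le1 .
\]

Finally, view $v\in\cV$ as an operator on $(\R^n)^{\otimes p}$, so that
$\gamma v=U^{\otimes p}v\,(W^T)^{\otimes p}$. Let $x'$ be a component of $x$ of
order $p$. The function $\gamma\mapsto n^{p/2}(\gamma v)(x')$ is bounded by
$n^{p/2}|v||x'|$, and by Lemma~\ref{lem:schur} its $L^2$ norm is at most
$C|v||x'|$. Before $P_L$ is applied, the components of $x_A$ of positive order
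are these functions with $v=A^{\otimes p}$, and those of order zero are
constant. All the assertions follow.
\end{proof}

We can now prove the structure theorem. Let $V$ be the $n\times k$ matrix formed
by the first $k$ columns of a Haar random element of $G$. The \emph{compression}
of $\Phi\colon L\to K$ to dimension $k$ is
\[
\Phi_k\colon\cT_k\to\cT_k,\qquad \Phi_k(z)=\EE\bigl[V_*^T\Phi(P_LV_*z)\bigr].
\]
Since $V_*$ is an isometry, $\Lip(\Phi_k)\le\Lip(\Phi)$. If $K=\R$ and $\Phi$ is
convex, then $\Phi_k$ is convex.

\begin{theorem}\label{thm:main}
Let $n>2d$, and let $L$ and $K$ be tensor representations of $SO(n)$ of degree
at most $d$. The following hold with a constant $C$ depending only on $d$.
\begin{enumerate}
\item Let $\Phi\colon L\to K$ be piecewise linear of type $(r,\Lambda)$, and let
$1\le k\le n/2$. Then, for every $x\in L$,
\[
\bigl|\overline\Phi(x)-\Sk\Phi_k(x)\bigr|
\le C\,\Lambda\,\frac{\log^{3/2}(rn)}{k^{1/8}}\,|x| .
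\]
In particular, if $\Phi$ is $\varepsilon$-equivariant, then on the unit ball it
is within $\varepsilon+C\Lambda k^{-1/8}\log^{3/2}(rn)$ of the sketch map
$\Sk\Phi_k$.
\item Conversely, let $1\le k\le n$, let $\varphi\colon\cT_k\to\cT_k$ be
piecewise linear of type $(r,\Lambda)$, and let $0<\varepsilon\le1$. On the unit
ball, $\Sk\varphi$ is within $\varepsilon\Lambda$ of a piecewise linear map of
type $(Mr,C\Lambda)$, where
\[
M\le C(\dim L+\dim K)\,n^{2d}\varepsilon^{-2}\log(n/\varepsilon).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Replacing $\Phi$ by $z\mapsto\Phi(sz)/s$ with $s>0$ preserves the type, so
we may assume that $|x|=1$. The case $x=0$ follows by continuity. Let $y\in K$
be a unit vector and let $A=I/\sqrt n$.

The matrix $\sqrt n\,\gamma A=UW^T$ is Haar distributed in $G$, while
$\sqrt n\,\gamma D$ has the law of $VS$ with $V$ and $S$ independent. Hence, with
inner products taken in $L^2(\GG;K)$ on the right,
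\begin{equation}\label{eq:pairings}
\ip{\overline\Phi(x)}y=\ip{\Phi\circ x_A}{y_A},\qquad
\ip{\Sk\Phi_k(x)}y=\ip{\Phi\circ x_D}{y_D}.
\end{equation}
Both $y_A$ and $y_D$ have mean $y_0$. So constant maps contribute equally to the
two pairings, and we may assume that $\Phi(0)=0$.

Choose
\[
\ell=\bigl\lceil\log(rn^{1+d/2})\bigr\rceil,\qquad
\eta=(\kappa\ell^6/c_0)^{1/2}.
\]
It is enough to show that the two pairings differ by at most
$C\Lambda\sqrt\eta$. Each of them is at most $C\Lambda$ in absolute value, by
Lemma~\ref{lem:transport}, so we may assume that $\eta\le1$. Then
\eqref{eq:regime} holds and $rn^{d/2}e^{-\ell}\le\kappa\le\eta$.

The matrix $A$ is a unit vector in the plane of $D$ and $E$. Choose $|t|\le\pi$
with $e^{tR}A=D$, and put $T=T_t$. Since $T^*=T_{-t}$,
Lemma~\ref{lem:transport} gives
\begin{equation}\label{eq:moved}
\|Tx_A-x_D\|_2+\|T^*x_D-x_A\|_2+\|T^*y_D-y_A\|_2\le C\eta .
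\end{equation}

Write $\Phi=B\circ H+b$, normalized so that $\Lip(H)\le1$ and $\|B\|\le\Lambda$.
Subtract from $H$ the affine map with which it agrees on a full-dimensional
polyhedron containing $0$. The linear part of this map has norm at most $1$, and
by convexity the difference is non-negative. Calling the difference $H$ again,
we have
\[
\Phi=B\circ H+B_1,\qquad H\ge0,\qquad H(0)=0,\qquad \Lip(H)\le2,
\]
where $B_1$ is linear and $\|B_1\|\le\Lambda$. The sizes of the coordinates of
$H$ have not changed.

Put $z=\bigl(H\circ Tx_A-T(H\circ x_A)\bigr)_+$, coordinatewise. Applying
Lemma~\ref{lem:jensen} to each coordinate and summing, we get
$\|z\|_2\le112\,rn^{d/2}e^{-\ell}\le C\eta$. The functions
\[
v=H\circ Tx_A,\qquad w=T(H\circ x_A)+z
\]
satisfy $0\le v\le w$ coordinatewise. By \eqref{eq:moved}, and since $T$ is a
contraction,
\[
\|H\circ x_D\|_2-C\eta\le\|v\|_2\le\|w\|_2\le\|H\circ x_A\|_2+C\eta .
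\]
The same argument with $T^*$ in place of $T$ gives
$\|H\circ x_A\|_2\le\|H\circ x_D\|_2+C\eta$. Thus $\|w\|_2-\|v\|_2\le C\eta$,
and both norms are at most $C$. Since $0\le v\le w$,
\[
\|w-v\|_2^2\le\|w\|_2^2-\|v\|_2^2\le C\eta .
\]
It follows that $\|T(H\circ x_A)-H\circ x_D\|_2\le C\sqrt\eta$. The linear term
$B_1$ is covered by \eqref{eq:moved}, and therefore
\[
\|T(\Phi\circ x_A)-\Phi\circ x_D\|_2\le C\Lambda\sqrt\eta .
\]
The difference of the two pairings in \eqref{eq:pairings} equals
\[
\ip{\Phi\circ x_A}{y_A-T^*y_D}+\ip{T(\Phi\circ x_A)-\Phi\circ x_D}{y_D},
\]
which is at most $C\Lambda\sqrt\eta$ in absolute value.

(2) The sketch map of a constant is constant, so assume that $\varphi(0)=0$. Let
$S_1,\dots,S_M$ be independent copies of $S$, and put
\[
\Phi(x)=\frac1M\sum_{i=1}^MP_KS_{i*}^T\varphi(S_{i*}x).
\]
On the product of the unit balls of $L$ and $K$, consider the three functions
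$\ip{\varphi(S_*x)}{S_*y}/\Lambda$, $|S_*x|^2$ and $|S_*y|^2$. They are bounded
by $n^d$ and are $2n^d$-Lipschitz. We apply Hoeffding's inequality at the points
of a net of mesh $\varepsilon/(8n^d)$, which has at most
$(Cn^d/\varepsilon)^{\dim L+\dim K}$ elements. For a suitable $M$ as in the
statement, this gives a choice of the $S_i$ for which the three empirical means
are uniformly within $\varepsilon$ of their expectations.

The first of them gives $|\Phi-\Sk\varphi|\le\varepsilon\Lambda$ on the unit
ball. If $\varphi=B\circ H+b$, then $\Phi$ is, up to a constant, the composite
of
\[
x\mapsto M^{-1/2}\bigl(H(S_{i*}x)\bigr)_i\qquad\text{and}\qquad
(u_i)_i\mapsto M^{-1/2}\sum_iP_KS_{i*}^TBu_i .
\]
By the other two empirical means and \eqref{eq:second}, these maps have
Lipschitz constants at most $C\Lip(H)$ and $C\|B\|$.
\end{proof}

\begin{remark}\label{rem:weight}
Let $L=(\R^n)^{\oplus n}=\R^{n\times n}$, which has degree one, and let $f$ be
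the nuclear norm divided by $\sqrt n$. This function is invariant, convex and
$1$-Lipschitz. At $x=I/\sqrt n$ it takes the value $1$, whereas $V_*S_*x$ is a
unit vector at which it takes the value $\sqrt{k/n}$. Take
$k=\lfloor n/4\rfloor$. Theorem~\ref{thm:main} shows that a function of type
$(r,\Lambda)$ within $1/8$ of $f$ on the unit ball satisfies
$\Lambda^8\log^{12}(rn)\ge n/C$.

On the other hand, $f(X)$ is approximated by
$n^{-1/2}\operatorname{tr}q(X^TX)$, where $q$ is a polynomial of degree
$n^{O(1)}$ close to the square root on $[0,1]$. ReLU networks multiply bounded
numbers to accuracy $\delta$ with $O(\log(1/\delta))$ neurons \cite{Yar}. So $f$
is approximated by ReLU networks with $n^{O(1)}$ neurons, and the dependence on
the weight cannot be removed from the theorem.
\end{remark}

For convex functions the weight can be eliminated. Let $f\colon L\to\R$ be
invariant, convex and $1$-Lipschitz. Define $r(f,\varepsilon)$ as the least size
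of a convex piecewise linear function that is within $\varepsilon$ of $f$ on the
unit ball. No symmetry and no Lipschitz bound are required of this function.
Define $k(f,\varepsilon)$ as the least $k$ for which $f$ is within $\varepsilon$
of $\Sk\varphi$ on the unit ball, for some convex $1$-Lipschitz function
$\varphi$ on $\cT_k$. The choice $\varphi=f\circ P_L$ shows that
$k(f,\varepsilon)\le n$.

\begin{corollary}\label{cor:convex}
Let $L$ be a tensor representation of degree at most $d$ with $c$ channels. Let
$f\colon L\to\R$ be invariant, convex and $1$-Lipschitz, and let
$0<\varepsilon\le1/2$. With $C$ depending only on $d$ and $c$,
\begin{align*}
k(f,5\varepsilon)&\le C\varepsilon^{-8}\log^{12}\bigl(n\,r(f,\varepsilon)/\varepsilon\bigr),\\
\log r(f,3\varepsilon)&\le C\,k(f,\varepsilon)^d\log(1/\varepsilon)+C\log n .
\end{align*}
In particular, for a sequence $(f_n)$ of such functions with $d$ and $c$ fixed,
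the following are equivalent.
\begin{enumerate}
\item For each $\varepsilon>0$, $\log r(f_n,\varepsilon)$ is bounded by a
polynomial in $\log n$.
\item For each $\varepsilon>0$, $k(f_n,\varepsilon)$ is bounded by a polynomial
in $\log n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $F$ realize $r=r(f,\varepsilon)$. By \eqref{eq:second} there is $C_1\ge1$
such that $\EE|S_*x|\le C_1|x|$. Put $\varepsilon'=\varepsilon/C_1$, take $\nu$
as in Example~\ref{ex:norm} with accuracy $\varepsilon'$, and define
\[
\widetilde F(x)=\min\{F(y)+\nu(x-y):\ \nu(y)\le1\}.
\]
This function is convex, piecewise linear and $(1+\varepsilon')$-Lipschitz, and
its size is at most $r+2\size\nu\le r+Cn^d\log(1/\varepsilon)$. Since $f$ is
$1$-Lipschitz, $\widetilde F\ge f-\varepsilon$. The choice
$y=x/(1+\varepsilon')$ gives $\widetilde F\le f+3\varepsilon$ on the unit ball.
Hence the Haar average of $\widetilde F$ is within $3\varepsilon$ of $f$ there.

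Let $k=\lceil C\varepsilon^{-8}\log^{12}(nr/\varepsilon)\rceil$ with $C$ large.
If $k>n/2$, the first inequality follows from $k(f,5\varepsilon)\le n$.
Otherwise Theorem~\ref{thm:main}(1) shows that $f$ is within $4\varepsilon$ of
$\Sk\widetilde F_k$. Dividing $\widetilde F_k-\widetilde F_k(0)$ by
$1+\varepsilon'$ makes the compression $1$-Lipschitz, and changes its sketch map
by at most $\varepsilon'C_1=\varepsilon$. This proves the first inequality.

For the second one, let $\varphi$ realize $k=k(f,\varepsilon)$. Choose an
$(\varepsilon/4)$-net in the ball of radius $\rho$ of $\cT_k$, and let
$\widetilde\varphi$ be the maximum of supporting affine functions of $\varphi$
at the points of the net. Then
\[
0\le\varphi(z)-\widetilde\varphi(z)\le\frac\varepsilon2+2(|z|-\rho)_+
\le\frac\varepsilon2+\frac{|z|^2}{2\rho}.
\]
For $\rho=C/\varepsilon$, \eqref{eq:second} gives
$|\Sk\varphi-\Sk\widetilde\varphi|\le\varepsilon$ on the unit ball. The net can
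be chosen with at most $(C/\varepsilon^2)^{\dim\cT_k}$ points, and
$\dim\cT_k\le Ck^d$. By the proof of Theorem~\ref{thm:main}(2),
$\Sk\widetilde\varphi$ is within $\varepsilon$ of a convex function
$M^{-1}\sum_i\widetilde\varphi(S_{i*}x)$ with $\log M\le C\log(n/\varepsilon)$.
The size of this function is at most $M\size\widetilde\varphi$.
\end{proof}

The last approximant is an average of maxima of affine functions. So, for these
functions and at fixed accuracy, an input convex network of any depth can be
replaced by a single layer of maxima. The cost is a quasi-polynomial increase in
size and a constant factor in the error.

We end with an approximate Schur lemma. A \emph{flattening} of a tensor $x$ of
order $d\ge2$ is a matrix obtained by splitting its indices into two non-empty
groups. Let $\theta(x)$ be the largest operator norm of a flattening. For a unit
tensor we have $n^{-1/2}\le\theta(x)\le1$, and for a symmetric matrix
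$\theta(x)$ is the spectral radius. The two functions of Example~\ref{ex:norm}
show that it is necessary to restrict both $|x|$ and $\theta(x)$ in the next
statement.

\begin{corollary}\label{cor:schur}
Let $d\ge2$. Let $L$ be an irreducible space of traceless tensors of order $d$,
and let $K$ be a tensor representation of degree at most $d$. Let
$\Phi\colon L\to K$ be piecewise linear of type $(r,\Lambda)$ and
$\varepsilon$-equivariant, and let $0<\theta\le1$. Then there are
$A\in\Hom_G(L,K)$ and $b\in K^G$ such that
\[
|\Phi(x)-Ax-b|\le\varepsilon+C\Lambda\log^{3/2}(rn)\,\theta^{1/(24d)}
\]
for every unit vector $x\in L$ with $\theta(x)\le\theta$. If $K$ is irreducible,
non-trivial and not equivalent to $L$, then $A=0$ and $b=0$.
\end{corollary}

\begin{proof}
We may assume that $\Lambda=1$, $\Phi(0)=0$ and $\theta\ge n^{-1/2}$. Let
$k=\lfloor\theta^{-1/(3d)}\rfloor\le n/2$ and $q=k^d\le\theta^{-1/3}$. By
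Theorem~\ref{thm:main}(1), it suffices to approximate $\Sk\Phi_k(x)$ by $Ax+b$
with error $C\theta^{1/6}$. Let $\varphi$ be the restriction of $\Phi_k$ to the
summand $(\R^k)^{\otimes d}=\R^q$ that contains $S_*L$. It is $1$-Lipschitz and
vanishes at $0$. For a unit vector $y\in K$ we have
$\ip{\Sk\Phi_k(x)}y=\EE\ip{\varphi(S_*x)}{S_*y}$. We estimate this by Gaussian
integration by parts, following the Malliavin--Stein method \cite{NP}.

Let $\Gamma$ be a $k\times n$ matrix of independent centred Gaussians of
variance $1/k$. Its polar decomposition has the form $\Gamma=\Xi S$, where
$\Xi=(k\Gamma\Gamma^T/n)^{1/2}$ is independent of $S$. By
\cite[Theorem~II.13]{DS}, $\EE\|\Xi-I\|^m\le C(k/n)^{m/2}$ for $m\le2d$.
Together with \eqref{eq:second}, this shows that replacing $S$ by $\Gamma$
changes the expectation by at most $C\sqrt{k/n}\le C\theta^{1/2}$.

Next let $\sigma=\theta^{1/3}$ and $\psi(z)=\EE\varphi(z+\sigma\xi)$, where $\xi$
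is a standard Gaussian vector in $\R^q$. Then $|\psi-\varphi|\le\sigma\sqrt q$.
The derivative of $\varphi$ has Hilbert--Schmidt norm at most $\sqrt q$, so
Bessel's inequality for Hermite polynomials gives
\begin{equation}\label{eq:psi}
|\psi^{(j)}|\le C\sqrt q\,\sigma^{1-j}\qquad(j=1,2,3).
\end{equation}

Put $Z=\Gamma_*x$. Let $w$ be a traceless tensor of order $p$ with
$1\le p\le d$. The coordinates of $\Gamma_*w$ are harmonic homogeneous
polynomials in the entries of $\Gamma$, so they lie in the $p$-th Wiener chaos.
For a smooth Lipschitz map $\chi$, integration by parts gives
\begin{equation}\label{eq:ibp}
\EE\ip{\chi(Z)}{\Gamma_*w}=\EE\ip{\chi'(Z)}{\Theta_w},\qquad
(\Theta_w)_{ba}=\tfrac1p\ip{\operatorname{grad}(\Gamma_*w)_b}{\operatorname{grad}Z_a},
\end{equation}
where gradients are taken in the standard Gaussian variables $\sqrt k\,\Gamma$.
In particular, $\EE\Theta_w=\EE[(\Gamma_*w)Z^T]$.

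By Wick's formula, each of the $k^{d+p}$ entries of $\Theta_w$ is
$k^{-(d+p)/2}$ times a combination of at most $C$ Wick polynomials with bounded
coefficients. Their kernels are obtained by contracting $i\ge1$ indices of $x$
with $i$ indices of $w$. If $i=d$, the polynomial is constant. If $i<d$, the
kernel is a product of a flattening of $x$ with a reshaping of $w$, so its norm
is at most $\theta|w|$. Hence
\begin{equation}\label{eq:variance}
\EE|\Theta_w-\EE\Theta_w|^2\le C\theta^2|w|^2 .
\end{equation}
Applying \eqref{eq:ibp} and \eqref{eq:variance} to the components of $y$, we
obtain
\begin{equation}\label{eq:linearized}
\EE\ip{\psi(Z)}{\Gamma_*y}=\ip{\EE\psi(Z)}{y_0}
+\bigl\langle\EE\psi'(Z),\,\EE[(\Gamma_*y)(\Gamma_*x)^T]\bigr\rangle
+O(\sqrt q\,\theta).
\end{equation}

The entries of $\Sigma=\EE[ZZ^T]$ are invariant quadratic forms in $x$. As $L$
is irreducible, $\Sigma$ does not depend on the unit vector $x$. Let $Z^\circ$
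be a centred Gaussian vector with covariance $\Sigma$, independent of $\Gamma$,
and put $Z_s=\sqrt s\,Z+\sqrt{1-s}\,Z^\circ$. By \eqref{eq:ibp} with $w=x$,
\[
\frac d{ds}\,\EE\chi(Z_s)=\frac12\,\EE\ip{\chi''(Z_s)}{\Theta_x-\Sigma}.
\]
Thus $|\EE\chi(Z)-\EE\chi(Z^\circ)|\le C\theta\sup|\chi''|$. Take $\chi=\psi$
and $\chi=\psi'$, and use \eqref{eq:psi} together with
$|\EE[(\Gamma_*y)(\Gamma_*x)^T]|\le C$. We may then replace $Z$ by $Z^\circ$ on
the right-hand side of \eqref{eq:linearized}, at a cost of
$C\sqrt q\,\theta\sigma^{-2}$. All the errors are at most
$C\sqrt q\,\theta^{1/3}\le C\theta^{1/6}$, so
\[
\ip{\Sk\Phi_k(x)}y=\ip{\EE\psi(Z^\circ)}{y_0}
+\bigl\langle\EE\psi'(Z^\circ),\,\EE[(\Gamma_*y)(\Gamma_*x)^T]\bigr\rangle
+O(\theta^{1/6}).
\]
The first term is an invariant linear form in $y$, and the second is an
invariant bilinear form in $(x,y)$. They define $b\in K^G$ and
$A\in\Hom_G(L,K)$. The last assertion is the classical Schur lemma.
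\end{proof}

\begin{thebibliography}{SMBK26}

\bibitem[Aie26]{Aiello}
V.~Aiello, \emph{Piecewise linear equivariant maps for compact groups},
arXiv:2608.21645.

\bibitem[AXK17]{AXK}
B.~Amos, L.~Xu, J.~Z.~Kolter, \emph{Input convex neural networks},
Proc.\ ICML 2017, 146--155.

\bibitem[BN01]{BTN}
A.~Ben-Tal, A.~Nemirovski, \emph{On polyhedral approximations of the
second-order cone}, Math.\ Oper.\ Res.\ \textbf{26} (2001), 193--205.

\bibitem[BFPS12]{BFPS}
G.~Braun, S.~Fiorini, S.~Pokutta, D.~Steurer, \emph{Approximation limits of
linear programs (beyond hierarchies)}, Proc.\ FOCS 2012, 480--489.

\bibitem[CLRS16]{CLRS}
S.~O.~Chan, J.~R.~Lee, P.~Raghavendra, D.~Steurer, \emph{Approximate constraint
satisfaction requires large LP relaxations}, J.~ACM \textbf{63} (2016).

\bibitem[DS01]{DS}
K.~R.~Davidson, S.~J.~Szarek, \emph{Local operator theory, random matrices and
Banach spaces}, Handbook of the Geometry of Banach Spaces, Vol.~I,
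North-Holland, 2001, 317--366.

\bibitem[Faw18]{Fawzi}
H.~Fawzi, \emph{On polyhedral approximations of the positive semidefinite cone},
arXiv:1811.09649.

\bibitem[GTW24]{GTW}
J.~Gibson, D.~Tubbenhauer, G.~Williamson, \emph{Equivariant neural networks and
piecewise linear representation theory}, arXiv:2408.00949.

\bibitem[HL24]{HL}
C.~Hertrich, G.~Loho, \emph{Neural networks and (virtual) extended
formulations}, arXiv:2411.03006.

\bibitem[KR11]{KR}
B.~Klartag, O.~Regev, \emph{Quantum one-way communication can be exponentially
stronger than classical communication}, Proc.\ STOC 2011, 31--40.

\bibitem[KMR17]{KMR}
P.~K.~Kothari, R.~Meka, P.~Raghavendra, \emph{Approximating rectangles by juntas
and weakly-exponential lower bounds for LP relaxations of CSPs},
Proc.\ STOC 2017, 590--603.

\bibitem[LNW14]{LNW}
Y.~Li, H.~L.~Nguyen, D.~P.~Woodruff, \emph{Turnstile streaming algorithms might
as well be linear sketches}, Proc.\ STOC 2014, 174--183.

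\bibitem[Nel73]{Nelson}
E.~Nelson, \emph{The free Markoff field}, J.~Funct.\ Anal.\ \textbf{12} (1973),
211--227.

\bibitem[NP12]{NP}
I.~Nourdin, G.~Peccati, \emph{Normal Approximations with Malliavin Calculus},
Cambridge University Press, 2012.

\bibitem[PDLS24]{PDLS}
M.~Pacini, X.~Dong, B.~Lepri, G.~Santin, \emph{A characterization theorem for
equivariant networks with point-wise activations}, arXiv:2401.09235.

\bibitem[SMBK26]{SMBK}
V.~Shahverdi, G.~L.~Marchetti, G.~B\"okman, K.~Kohn, \emph{Identifiable
equivariant networks are layerwise equivariant}, arXiv:2601.21645.

\bibitem[VK76]{VK}
A.~Yu.~Veretennikov, N.~V.~Krylov, \emph{On explicit formulas for solutions of
stochastic equations}, Math.\ USSR-Sb.\ \textbf{29} (1976), 239--256.

\bibitem[Wey46]{Weyl}
H.~Weyl, \emph{The Classical Groups}, 2nd ed., Princeton University Press, 1946.

\bibitem[Yan91]{Yan}
M.~Yannakakis, \emph{Expressing combinatorial optimization problems by linear
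programs}, J.~Comput.\ System Sci.\ \textbf{43} (1991), 441--466.

\bibitem[Yar17]{Yar}
D.~Yarotsky, \emph{Error bounds for approximations with deep ReLU networks},
Neural Networks \textbf{94} (2017), 103--114.

\bibitem[ZNL18]{ZNL}
L.~Zhang, G.~Naitzat, L.-H.~Lim, \emph{Tropical geometry of deep neural
networks}, Proc.\ ICML 2018.

\end{thebibliography}

\end{document}
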